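# A NEARLY OPTIMAL LOWER BOUND FOR PARALLEL SPLITTING METHODS IN TOTAL VARIATION IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies isotropic total variation denoising of an $n\times n$ image, with one-sided differences, Neumann boundary conditions, a fixed weight and six-bit gray levels. We prove that two processors, each holding half of the image, must exchange $\Omega(n^2/\log^8 n)$ bits in the worst case to compute the minimizer to accuracy $n^{-50}$. Consequently, with polylogarithmic word length, any method assembled from pixelwise operations, local stencils, global sums and solves of image-independent difference equations needs $n/\operatorname{polylog} n$ steps to guarantee that accuracy. This class includes the usual parallel and alternating augmented Lagrangian splittings, as well as multigrid cycles with pointwise smoothers. Both bounds are unconditional, allow randomization, and are optimal in their models up to logarithmic factors. We also prove that the same problem is P-hard.

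## 1. Introduction

Our subject is the Rudin–Osher–Fatemi model [20] for an $n\times n$ image $f$,

$$u_f=\arg\min_u\Big\{\tau\,\mathrm{TV}(u)+\tfrac12\|u-f\|^2\Big\},\tag{1.1}$$

and its constrained version

$$\min\big\{\mathrm{TV}(u)\ \big|\ \|u-f\|\le R\big\}.\tag{1.2}$$

Here $\mathrm{TV}$ is the standard discrete isotropic total variation with Neumann boundary conditions [4]. Throughout, $\tau=5$. A *six-bit image* is one with values in $\{0,\dots,63\}$.

Splitting methods for these models are of two kinds. Local methods, such as those in [4, 6], alternate finite differences with pixelwise operations. Augmented Lagrangian methods also solve a constant-coefficient elliptic system in each iteration, so that every pixel immediately influences every other. Examples are the alternating direction method, the split Bregman method [10], and the parallel splitting method of Han, Yuan and Zhang [13]. Multigrid methods [12] seek a similar effect through coarse grids.

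Global solves can be very effective. In the deblurring experiments of [13, Table 5.2], parallel splitting stops after 13 iterations on both a $256\times256$ and a $512\times512$ image. Jacobs, Léger, Li and Osher [15] proved sublinear rates independent of the grid size for a method with Poisson solves. One may therefore hope that a suitable splitting, parameter rule or acceleration achieves for (1.1) what multigrid achieves for the Poisson equation: high accuracy in a number of iterations almost independent of the resolution.

We show that this is impossible in the worst case. The following results concern six-bit images and accuracy $n^{-50}$ in the maximum norm.

- Two processors holding the two halves of the image must exchange $\Omega(n^2/\log^8n)$ bits, whatever they compute locally (Theorem 4.1). The entire image has $6n^2$ bits.
- A method with $b$-bit precision, whose linear operations have rank at most $Jn$ across the middle of the image, needs $\Omega(n/(Jb\log^8n))$ steps (Theorem 5.1). Pixelwise operations are unrestricted, and a Poisson solve is one step with $J=1$.
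- The problem is P-hard (Theorem 5.2). Unless $\mathrm P=\mathrm{NC}$, it cannot be solved in polylogarithmic time by polynomially many processors.

The first two results also hold for (1.2), at accuracy $n^{-100}$. The exponents have not been optimized. The results concern high accuracy, and do not conflict with fast convergence to a visually acceptable image.

The closest earlier hardness result is due to Kyng and Zhang [16]. They showed that a class of linear systems arising in interior point methods for isotropic total variation is as hard as general linear systems. Ding, Kyng and Zhang [8], following Itai [14], reduced linear programming to two-commodity flow, through flows with prescribed relations between edges. We use flows in a similar way. These results compare the difficulty of two problems, and do not give unconditional iteration bounds. The anisotropic version of (1.1) can be solved by parametric maximum flow [5], and is not treated here.

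Vempala, Wang and Woodruff [22] proved a quadratic communication bound for solving linear systems exactly; see also [9]. We need a bound that survives inverse-polynomial errors. As in the matrix-vector lower bounds of [2, 7], we obtain one by making a solver answer a spectral question. Our system combines the idea of inverse-free spectral division [1] with the geometric shifts of alternating direction iterations [19]. The passage from communication across a cut to parallel time goes back to Thompson [21].

Section 2 collects the tools. Section 3 encodes a matrix game in a six-bit image, and Section 4 proves the communication bound. Section 5 applies these results to restoration algorithms. Section 6 concludes.

## 2. Preliminaries

### 2.1. Some definitions.

Euclidean and spectral norms are written $\|\cdot\|$, and the Euclidean norm in $\mathbb R^2$ is written $|\cdot|$. Logarithms have base two. All implied constants are absolute, and $n$ is sufficiently large.

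Pixels, also called vertices, are the points $p=(x,y)\in\{0,\dots,n-1\}^2$. The coordinate $x$ increases to the east, and $y$ to the north. For an image $v$, set $(Dv)_p=(E_p,N_p)$, where

$$E_{(x,y)}=v(x,y)-v(x,y-1),\qquad N_{(x,y)}=v(x-1,y)-v(x,y),$$

with $E_{(x,0)}=N_{(0,y)}=0$. Then $\mathrm{TV}(v)=\sum_p|(Dv)_p|$. Rotating the image by $180^\circ$ gives the usual formula with forward differences.

A *game* is an integer matrix $A$. Let $z$ range over the probability simplex. The game is *winning* if $Az\ge0$ for some $z$. It is *losing* if $\min_j(Az)_j\le-1$ for every $z$. Repeating columns and adding zero rows preserve both properties.

### 2.2. Flow reformulation.

Call $p$ *interior* if $x,y\ge1$, and denote its western and southern neighbors by $p_w$ and $p_s$. A field $F=(E,N)$ with $E_{(x,0)}=N_{(0,y)}=0$ has the form $Dv$ if and only if

$$E_p+N_p=E_{p_w}+N_{p_s}\quad\text{for every interior }p.\tag{2.1}$$

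Indeed, (2.1) says that the differences sum to zero around each unit square. We call such a field a *flow*: the vertex $p$ sends $E_p$ east and $N_p$ north.

For an image $f$ with zero sum, define

$$\|f\|_*=\max\{\langle f,v\rangle\mid\mathrm{TV}(v)\le1\}.$$

The next lemma is a quantitative form of Meyer's criterion [17].

**Lemma 2.1.** *Let $f$ have zero sum. If $\|f\|_*\le5$, then $u_f=0$. In all cases, $\|u_f\|_\infty\ge(\|f\|_*-5)/n^2$.*

*Proof.* Up to a constant, the objective in (1.1) is $5\,\mathrm{TV}(u)-\langle f,u\rangle+\frac12\|u\|^2$. This gives the first assertion.

Let $v$ attain $\|f\|_*$, with $v(0,0)=0$. Summing differences along monotone paths gives $\|v\|_\infty\le1$. Optimality of $u_f$ gives $\langle f-u_f,v\rangle\le5$. Hence $\|f\|_*-5\le\langle u_f,v\rangle\le n^2\|u_f\|_\infty$. □

Adding a constant to $f$ adds the same constant to $u_f$.

### 2.3. Three known results.

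**Gap-Hamming theorem** [3]. Two parties hold $g,g'\in\{-1,1\}^\Lambda$, with $|\langle g,g'\rangle|\ge\sqrt\Lambda$. Finding the sign of $\langle g,g'\rangle$ with probability at least $2/3$ requires $\Omega(\Lambda)$ bits of communication, even with shared randomness.

**Bulk eigenvalue fluctuations** [18]. Let $W$ be a $d\times d$ GOE matrix: a symmetric matrix with independent centered Gaussian entries, of variance $1/d$ above the diagonal and $2/d$ on it. Let $k=\lfloor3d/4\rfloor$, and let $\theta_d$ be the $k/d$ quantile of the semicircle law on $[-2,2]$. If $\lambda_k(W)$ is the $k$th smallest eigenvalue, then $d(\lambda_k(W)-\theta_d)/\sqrt{\log d}$ converges in distribution to a Gaussian. Note that $\theta_d$ has a positive limit. We also use the classical fact that $\|W\|\to2$ in probability.

**Logarithmic-space verification** [11]. Every language in P has a public-coin interactive proof whose verifier uses polynomial time and logarithmic space. Members are accepted with probability one, and nonmembers with probability at most $1/2$ against every prover.

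## 3. The construction

We first represent a game by a network that splits flows in prescribed ratios. We then restrict the ratios to six values, and finally convert the network into an integer image.

A *board* assigns to each vertex of a square grid a ratio $\omega_p\in[-3,4]$ and a sign $\sigma_p\in\{-1,0,1\}$. The ratio is the share sent north, and the share $1-\omega_p$ goes east. Vertices with sign zero are *closed*. All vertices with $x=0$ are closed, and those with $y=0$ have ratio one. Other closed vertices have ratio zero.

A *$\delta$-run* is a family of real loads $s_p$ satisfying

$$\big|s_p-(1-\omega_{p_w})s_{p_w}-\omega_{p_s}s_{p_s}\big|\le\delta,\qquad \operatorname{dist}(s_p,\mathbb R_+\sigma_p)\le\delta.\tag{3.1}$$

The first condition is imposed at interior vertices, and the second at all vertices.

Fix an $m\times m$ game $A$ with entries bounded in absolute value by $U=n^{12}$. Assume $m\le c_0n/\log n$, where $c_0>0$ is a sufficiently small constant. Put $M=3(m+1)$.

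### 3.1. From games to boards.

**Lemma 3.1.** *There is a board on $\{0,\dots,M\}^2$, with ratios in $[-1,3]$, having the following properties.*

(a) *If $A$ is winning, there is a $0$-run with loads $O(1)$ and $s_{(M-1,M)}\ge1/2$.*

(b) *If $A$ is losing, every $\delta$-run satisfies $\|s\|_\infty=O(m^2U\delta)$.*

*Proof.* Define

$$\hat A=(a_{ji})=\frac1{4(m+1)U}\begin{pmatrix}A+U\mathbf1\mathbf1^T&-U\mathbf1\\-U\mathbf1^T&U\end{pmatrix},$$

$$w_{ji}=1-\sum_{j'\le j}a_{j'i},\qquad\gamma_{ji}=a_{ji}/w_{j-1,i}.$$

Then $w_{0i}=1$, $w_{ji}\in[1/2,3/2]$ and $|\gamma_{ji}|\le1/(m+1)$.

On the southern boundary, give sign $+1$ to the *inlets* $(3i-1,0)$, $1\le i\le m+1$, and close the other vertices. Divide the interior into $3\times3$ tiles. In the tile in column $i$ and row $j$, write $\gamma=\gamma_{ji}$ and set

$$(\sigma,\mu,\nu,\kappa)=\begin{cases}(1,\ 2,\ 2(1-\gamma),\ 1/2),&j\le m,\\(-1,\ -1,\ (1-\gamma)/2,\ 2),&j=m+1.\end{cases}$$

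The table defines the tile in local coordinates. Its last column gives the loads when $\alpha$ enters $(1,2)$ from the west and $\beta$ enters $(2,1)$ from the south. The vertices $(1,1)$ and $(3,3)$ are closed.

| Vertex | Ratio | Sign | Load |
|---|---|---|---|
| $(1,2)$ | $1-\mu$ | $\sigma$ | $\alpha$ |
| $(2,1)$ | $\nu$ | $+1$ | $\beta$ |
| $(1,3)$ | $0$ | $-1$ | $(1-\mu)\alpha$ |
| $(3,1)$ | $1$ | $-\sigma$ | $(1-\nu)\beta$ |
| $(2,2)$ | $\kappa$ | $+1$ | $\mu\alpha+\nu\beta$ |
| $(2,3)$ | $1$ | $+1$ | $(1-\gamma)\beta$ |
| $(3,2)$ | $0$ | $\sigma$ if $i\le m$; $+1$ if $i=m+1$ | $\alpha+\gamma\beta$ |

Thus the two signals cross, and the share $\gamma$ of the vertical signal joins the horizontal one. With inlet loads $z_1,\dots,z_{m+1}$, induction gives

$$\alpha=\sum_{i'<i}a_{ji'}z_{i'},\qquad\beta=w_{j-1,i}z_i.\tag{3.2}$$

The last load in row $j$ is $(\hat Az)_j$.

For (a), take $z=(z',1)$, where $z'$ is a winning strategy. Then $\sigma\alpha\ge0$, $\beta\ge0$ and $\hat Az\ge0$, so all sign conditions hold. The loads are $O(1)$, and $s_{(M-1,M)}=w_{m+1,m+1}\ge1/2$.

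For (b), let $z=(z',z_{m+1})$ be the inlet loads of a $\delta$-run. Every tile obeys the table up to $O(\delta)$. Products of consecutive factors $1-\gamma$ in a column are ratios of the $w_{ji}$, so they are at most three. The formula for $\beta$ in (3.2) therefore holds up to $O(m\delta)$. Since $|\gamma|\le1/(m+1)$, so does the formula for $\alpha$. Consequently,

$$z\ge-\delta\mathbf1,\qquad\hat Az\ge-O(m\delta)\mathbf1,\qquad\|s\|_\infty=O(\|z\|_\infty+m\delta).$$

Adding the last row of $\hat A$ to each other row gives $Az'\ge-O(m^2U\delta)\mathbf1$. The same estimate holds for the positive part $z'_+$. Since $A$ is losing, $\min_j(Az'_+)_j\le-\|z'_+\|_1$. Hence $\|z'\|_1=O(m^2U\delta)$. The first row of $\hat A$ now gives the same bound for $z_{m+1}$. □

### 3.2. Reduction to six ratios.

To obtain integer gray levels, we use only the ratios

$$\mathcal W=\{0,\ 1,\ 3/7,\ 4/7,\ -3,\ 4\}.$$

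For each $\omega\in\mathcal W$, the unit vector in the direction $(1-\omega,\omega)$ belongs to $\frac15\mathbb Z^2$. Set

$$L=\lceil60\log n\rceil,\qquad K=\lceil35\log n\rceil+1.$$

**Step 1. Approximating one ratio.** Replace an open interior vertex of ratio $\omega\in[-1,3]$ by the following *piece*, described for a unit load at its origin $(0,0)$.

A remainder visits $(k,k)$ for $k=0,\dots,L$. At each visit with $k<L$, part of it is released north or east. The rest leaves in the other direction and turns at the next vertex to reach $(k+1,k+1)$.

- At $k=0$, release $-3$ north and retain $4$.
- At $k=1$, release $-12$ east and retain $16$.
- For $2\le k<L$, release $3/7$ of the remainder. Release it north if the northern total then remains at most $\omega$, and east otherwise.
- At $k=L$, release everything north.

For $2\le k\le L$, the difference between $\omega$ and the northern total before visit $k$ lies between zero and the remainder. This holds at $k=2$, and is preserved because $3/7\le4/7$. The final northern total $\omega'$ therefore satisfies

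$$0\le\omega'-\omega\le16(4/7)^{L-2}\le n^{-48}.\tag{3.3}$$

Northern releases travel straight to row $L+1$, east to $(L,L+1)$, and then north to $(L,4L)$. Eastern releases follow the reflected route to $(4L,L)$. These two endpoints do not belong to the piece.

All ratios used lie in $\mathcal W$. Each vertex carries a fixed multiple of the load at the origin, and this multiple has absolute value at most 16. Give the vertex the sign of the original vertex, reversed if its multiple is negative.

**Step 2. Placing the pieces.** Put the origin for the vertex $(x,y)$ at

$$o_{xy}=L(4x+y,\ x+4y).$$

Its outgoing paths then end at $o_{x+1,y}$ and $o_{x,y+1}$. A closed interior vertex is replaced by a closed origin alone.

The pieces are disjoint. In coordinates $(X,Y)$ relative to its origin, a piece lies in $[0,4L)^2$ and has $X+Y<5L$. This separates pieces with different $x+y$. Origins with equal $x+y$ differ by a multiple of $(3L,-3L)$, and no piece contains a point with $X<L$ and $Y\ge3L$.

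Translate the arrangement vertically so that height $8mL$ becomes row $\lfloor n/2\rfloor$ of the image. For small $c_0$, all coordinates before translation are below $n/4$, so it fits. Join each $o_{3i-1,1}$ to the southern boundary by a vertical path of sign $+1$. Prolong the northern outgoing paths of board row $M$, and the eastern outgoing paths of board column $M$, straight to the image boundary, keeping their signs.

These paths meet no other piece. Relative to $o_{x,1}$, the origins are $L(4i+j,i+4j)$ with integers $i$ and $j\ge0$. Meeting the path below $o_{x,1}$ would require $i+4j<0$ and $4i+j>-4$, which are incompatible. Relative to $o_{x,M+1}$ we have $j\le-1$, and meeting the path above would require $4i+j\le0$ and $i+4j>-4$, also incompatible. Eastern paths are symmetric.

Nor do the added paths meet each other. Before translation, northern prolongations have $4X-Y\le15LM$, while eastern ones have $4X-Y\ge15L(M+1)$. The inlet paths lie below both families.

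**Step 3. Adding an attenuator.** Let $P_0$ be the vertex where the northern path from $(M-1,M)$ reaches the top row. This is the easternmost such path, because $(M,M)$ is closed. Put $P_k=P_0+(k,0)$. Give $P_0,\dots,P_{K-1}$ ratio $4/7$, and give $P_K$ ratio one, all with sign $+1$. Close every vertex not used so far.

**Lemma 3.2.** *The resulting $n\times n$ board has the following properties.*

(a) *If $A$ is winning, there is an $O(n^{-48})$-run with loads $O(1)$ and $s_{P_K}\ge2n^{-43}$.*

(b) *If $A$ is losing, every $\delta$-run satisfies $\|s\|_\infty=O(n^{16}\delta)$.*

*Proof.* For (a), put the loads from Lemma 3.1(a) at the origins and on the inlet paths. Propagate them exactly through each piece and its prolongations. Errors occur only at origins, and are $O(n^{-48})$ by (3.3). Moreover, $s_{P_K}\ge\frac12(3/7)^K\ge2n^{-43}$, since $35\log(7/3)<42.8$.

For (b), let $\bar s$ consist of the loads at the origins and inlets, with zero at the remaining boundary vertices of the original board. An error made in a piece, its prolongations or the attenuator is multiplied by at most 16 before the next origin. Errors on inlet paths simply add. There are at most $n^2$ vertices, so every load equals its prescribed multiple of an entry of $\bar s$, up to $O(n^2\delta)$.

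Thus $\bar s$ is a run of the original board with error $O(n^2\delta+n^{-48}\|\bar s\|_\infty)$. By Lemma 3.1(b) and $m^2U\le n^{14}$,

$$\|\bar s\|_\infty=O(n^{16}\delta+n^{-34}\|\bar s\|_\infty).$$

Absorbing the last term proves the assertion. □

### 3.3. From boards to images.

Define

$$q_p=\sigma_p\frac{(1-\omega_p,\omega_p)}{|(1-\omega_p,\omega_p)|}.$$

Let $e$ be the field equal to $(0,1)$ at $P_K$ and zero elsewhere. The image of the game is

$$f_A=D^T(5q+e).\tag{3.4}$$

It has zero sum and integer entries of absolute value at most $7+5+5+1=18$. Hence $f_A+32$ is a six-bit image.

**Proposition 3.1.** *If $A$ is losing, then $\|f_A\|_*\le5$ and $u_{f_A}=0$. If $A$ is winning, then $\|f_A\|_*\ge5+n^{-46}$ and $\|u_{f_A}\|_\infty\ge n^{-48}$.*

*Proof.* By Lemma 2.1, it suffices to estimate $\|f_A\|_*$. For a flow $F=Dv$, write

$$\Delta(F)=\sum_p\big(|F_p|-q_p\cdot F_p\big).$$

If $|F_p|\le1$, then

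$$\tfrac12\operatorname{dist}(F_p,\mathbb R_+q_p)^2\le|F_p|-q_p\cdot F_p\le2\operatorname{dist}(F_p,\mathbb R_+q_p).\tag{3.5}$$

The lower bound is immediate for $q_p=0$, and otherwise follows by expanding $|F_p-|F_p|q_p|^2$. The upper bound holds for every $F_p$, because the middle expression is 2-Lipschitz and vanishes on the ray.

*Suppose that $A$ is losing.* Put $\eta=n^{-35}$. We claim that

$$\langle q,Dv\rangle\le(1-\eta)\mathrm{TV}(v)\quad\text{for every }v.\tag{3.6}$$

Otherwise, normalize a violating flow by $\max_p|F_p|=1$. Then $\Delta(F)<\eta n^2$, so (3.5) places every $F_p$ within $n\sqrt{2\eta}$ of its ray. By (2.1), the loads $s_p=E_p+N_p$ form an $O(n\sqrt\eta)$-run. Lemma 3.2(b) gives $\max_p|F_p|=O(n^{17}\sqrt\eta)=o(1)$, a contradiction.

It remains to control the term $e$. Define $\psi(P_k)=\psi_k=\frac25\,2^{k-K}$, and let $\psi$ vanish elsewhere, including outside the image. Set

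$$(\nabla\psi)_p=\big(\psi(p+(1,0))-\psi(p),\ \psi(p+(0,1))-\psi(p)\big).$$

Since $\psi$ is supported on interior vertices, (2.1) gives $\langle\nabla\psi,F\rangle=0$ for every flow. Consider the field $q+\frac14e+\nabla\psi$.

- At $P_k$ with $k<K$, it equals $(\frac35+\psi_k,\frac45-\psi_k)$. Its squared norm is $1-\frac25\psi_k+2\psi_k^2\le1$, since $\psi_k\le\frac15$.
- At $P_K$, it equals $(-\frac25,\frac{17}{20})$, which has norm less than one.
- At the closed vertices below $P_1,\dots,P_K$, its norm is at most $\frac25$.
- At all other vertices, its norm is at most $1+\psi_0$.

Therefore $\langle q+\frac14e,Dv\rangle\le(1+\psi_0)\mathrm{TV}(v)$. Multiply this inequality by four and add (3.6). Since $4\psi_0\le\eta$, we obtain $\langle f_A,v\rangle\le5\,\mathrm{TV}(v)$.

*Suppose that $A$ is winning.* Take the run from Lemma 3.2(a). Set $F=0$ on the western boundary, $E=0$ on the southern boundary, and $N_p=\omega_ps_p$ for $x\ge1$. Determine the remaining $E_p$ from (2.1), proceeding east along each row.

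Errors add along a row, so $E_p=(1-\omega_p)s_p+O(n^{-47})$. The resulting flow $F=Dv$ has $\mathrm{TV}(v)=O(n^2)$ and, by (3.5), $\Delta(F)=O(n^{-45})$. Thus

$$\langle f_A,v\rangle-5\,\mathrm{TV}(v)=s_{P_K}-5\Delta(F)\ge n^{-43}.$$

Dividing by $\mathrm{TV}(v)$ completes the proof. □

Call the rows $y<\lfloor n/2\rfloor$ the *lower half* of the image, and the others the *upper half*.

**Lemma 3.3.** *Suppose that $m\ge9$ is divisible by three and the middle third of the rows of $A$ is zero. The lower half of $f_A$ is determined by the first third of the rows. The upper half is determined by the last third and the column sums of the first third.*

*Proof.* A tile depends only on its entry of $\hat A$ and the sum of the preceding entries in its column. Before translation, the pieces for the first third of $A$ lie below height $(7m+7)L<8mL$. Those for the last third, and for row $m+1$ of $\hat A$, lie at height at least $(8m+5)L$. Their prolongations respect these bounds. The inlet paths and the attenuator do not depend on $A$. Finally, row $y$ of $f_A$ involves only rows $y$ and $y+1$ of $5q+e$. □

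## 4. Communication analysis

The proof has three stages.

1) Convert a Gap-Hamming instance into a question about the sign of one bulk eigenvalue (Lemma 4.1).
2) Express that question as a linear system of nearly the same dimension, with an inverse-polynomial feasibility gap (Lemma 4.2).
3) Convert the system into a game, and then into an image (Theorem 4.1).

Let $d$ be large, and set

$$\Lambda=\lfloor d^2/\log^2d\rfloor,\qquad k=\lfloor3d/4\rfloor,\qquad r=d-k+1.$$

Alice and Bob hold a Gap-Hamming instance $g,g'\in\{-1,1\}^\Lambda$. Its correlation $\rho=\langle g,g'\rangle/\Lambda$ satisfies $|\rho|\ge(\log d)/d$. Using shared independent GOE matrices $W_1,\dots,W_\Lambda$, they form, respectively,

$$H_1=\frac1{\sqrt{2\Lambda}}\sum_i g_iW_i-\theta_dI,\qquad H_2=\frac1{\sqrt{2\Lambda}}\sum_i g'_iW_i.$$

Put $H=H_1+H_2$. All probability estimates below are uniform in $g,g'$.

**Lemma 4.1.** *With probability $1-o(1)$, we have $\|H_1\|,\|H_2\|\le4$, and*

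$$\lambda_k(H)>0\ \text{ if }\rho>0,\qquad\lambda_k(H)\le-1/d\ \text{ if }\rho<0.$$

*Proof.* Each of $H_1+\theta_dI$ and $H_2$ is a GOE matrix divided by $\sqrt2$, which gives the norm bounds. The matrix $H$ is distributed as $\sqrt{1+\rho}\,W-\theta_dI$. By Section 2.3, $\lambda_k(W)=\theta_d+o((\log d)/d)$ in probability. On the other hand, $(\sqrt{1+\rho}-1)\theta_d$ has the sign of $\rho$ and magnitude $\Omega((\log d)/d)$. □

Let $t_0,\dots,t_{\ell-1}$ list the numbers $2^i$, $-\lceil\log d\rceil\le i\le3$, each repeated $\lceil10\log d\rceil$ times. Thus $\ell=O(\log^2d)$. Let $G$ be a shared $r\times d$ standard Gaussian matrix, independent of $H$, and let $e_1$ be the first unit vector of $\mathbb R^r$.

For unknowns $\xi_0,\dots,\xi_\ell,\zeta_0,\dots,\zeta_{\ell-1}\in\mathbb R^d$, consider the equations

$$\zeta_j=H_1(\xi_{j+1}-\xi_j),\tag{4.1}$$

$$\zeta_j+H_2(\xi_{j+1}-\xi_j)+t_j(\xi_{j+1}+\xi_j)=0,\qquad G\xi_0=e_1,\tag{4.2}$$

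where $0\le j<\ell$. Alice knows (4.1), and Bob knows (4.2). Denote the vector of all unknowns by $Z$.

**Lemma 4.2.** *With probability $1-o(1)$, all coefficients in (4.1)–(4.2) have absolute value at most $d$, and the following hold.*

(a) *If $\rho>0$, there is a solution with $\|Z\|_1\le d^2$.*

(b) *If $\rho<0$, every $Z$ with $\|Z\|_1\le d^2$ violates some scalar equation by more than $d^{-8}$.*

*Proof.* We work on the event in Lemma 4.1 and the event $\|G\|\le d$, each of probability $1-o(1)$. These give the coefficient bound. Eliminating $\zeta_j$ yields

$$(H+t_jI)\xi_{j+1}=(H-t_jI)\xi_j.\tag{4.3}$$

Suppose $\rho>0$. The top $r$ eigenvalues of $H$ are positive. In an orthonormal basis of their invariant subspace, $G$ is a standard Gaussian $r\times r$ matrix. The solution of $G\xi_0=e_1$ in this subspace has norm equal to the reciprocal distance from the first row to the span of the other rows. That distance is the absolute value of a standard Gaussian. Hence $\|\xi_0\|\le d$ with probability $1-o(1)$.

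On this subspace, (4.3) multiplies each eigencomponent by $(\lambda-t_j)/(\lambda+t_j)$, whose modulus is at most one. We obtain a solution with $\|\xi_j\|\le d$ and $\|\zeta_j\|\le8d$. Its $\ell^1$ norm is at most $9(\ell+1)d^{3/2}\le d^2$.

Suppose $\rho<0$, and let $\|Z\|_1\le d^2$ with all residuals at most $d^{-8}$. Let $\Pi$ project onto the lowest $k$ eigenvectors of $H$, whose eigenvalues lie in $[-8,-1/d]$. Solve (4.3) backwards on this subspace.

Every factor $(\lambda+t_j)/(\lambda-t_j)$ has modulus at most one. For each such $\lambda$, at least $\lceil10\log d\rceil$ shifts satisfy $t_j\le|\lambda|\le2t_j$, and their factors have modulus at most $1/3$. Also $|\lambda-t_j|\ge1/d$, and the residual in (4.3) has norm at most $2d^{1/2}d^{-8}$. Therefore

$$\|\Pi\xi_0\|\le3^{-10\log d}d^2+2\ell d^{3/2}d^{-8}\le d^{-6}.$$

It follows that $e_1$ lies within $d^{-4}$ of $G(\ker\Pi)$. But $\dim\ker\Pi=r-1$, so $G(\ker\Pi)$ is a uniformly random hyperplane in $\mathbb R^r$. The probability that it passes this close to $e_1$ is $O(d^{-7/2})$. □

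**Theorem 4.1.** *Let two processors hold the lower and upper halves of a six-bit $n\times n$ image $f$. Suppose that a protocol, possibly using shared randomness, lets them output their halves of an image $\hat u$ such that*

$$\|\hat u-u_f\|_\infty\le n^{-50}$$

*with probability at least $3/4$ for every $f$. Then it exchanges $\Omega(n^2/\log^8n)$ bits in the worst case.*

*Proof.* As $z=(z^+,z^-)$ ranges over a probability simplex, $Z=d^2(z^+-z^-)$ ranges over the $\ell^1$ ball of radius $d^2$. For each scalar equation $\langle a,Z\rangle=h$ in (4.1)–(4.2), form the two rows

$$z\longmapsto\pm2d^8\big(d^2\langle a,z^+-z^-\rangle-h\,\mathbf1^Tz\big),$$

and round their entries up to integers. Rounding increases each value on the simplex by a number in $[0,1]$. By Lemma 4.2, with probability $1-o(1)$ the resulting game is winning if $\rho>0$ and losing if $\rho<0$.

Add zero rows and repeat columns to obtain a square game $A$ as in Lemma 3.3, with Alice's rows in the first third and Bob's in the last. Its size is $m=O(d\log^2d)$. Choose $d=\lfloor c_1n/\log^3n\rfloor$, with $c_1$ small enough that $m\le c_0n/\log n$. On the event in Lemma 4.2, all entries are bounded by $n^{12}$. Each party truncates any larger entries, so the construction is always defined.

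Alice sends the column sums of her rows, using $O(m\log n)=O(n)$ bits. By Lemma 3.3, the parties can now form their halves of $f_A+32$. They run the protocol and announce whether any output pixel differs from 32 by more than $n^{-49}$.

By Proposition 3.1, this determines the sign of $\rho$ with probability at least $3/4-o(1)\ge2/3$. The Gap-Hamming theorem requires $\Omega(\Lambda)=\Omega(n^2/\log^8n)$ bits. The additional $O(n)$ bits are negligible. □

**Corollary 4.1.** *The same bound holds for computing a solution of (1.2) to accuracy $n^{-100}$ in the maximum norm, where $f$ is a six-bit image and the input $R$ is known to both processors.*

*Proof.* Use the same reduction, subtracting 32 from all images for convenience. Put $\epsilon=n^{-46}$, $t=\epsilon/n^2$ and $R^2=\|f_A\|^2-(10+\epsilon)t$. This is positive because $f_A$ is a nonzero integer image. The parties determine it with $O(\log n)$ bits. The constraint becomes

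$$2\langle f_A,u\rangle-\|u\|^2\ge(10+\epsilon)t.$$

If $A$ is losing, every feasible $u$ has $\mathrm{TV}(u)\ge(1+\epsilon/10)t$. If $A$ is winning, take $v$ as in the proof of Lemma 2.1. Since $\|v\|\le n$, the image $tv$ is feasible and has total variation at most $t$.

The gap is $n^{-94}/10$, whereas the output error changes the total variation by at most $3n^{-98}$. The parties evaluate the total variation accurately enough by exchanging one rounded row and their partial sums, using $O(n\log n)$ bits. □

## 5. Application to image processing

### 5.1. Splitting and multigrid methods.

Consider a linear map between images with any number of channels. Partition its matrix according to the two halves of the image. Its *cut rank* is the larger of the ranks of the two off-diagonal blocks.

A stencil of bounded width on boundedly many channels has cut rank $O(n)$. An invertible map $T$ has the same cut rank as its inverse. To see this, identify $\ker T_{21}$ with the images supported in the first half whose images under $T$ are also supported there. Then $T$ maps $\ker T_{21}$ bijectively onto $\ker(T^{-1})_{21}$. The other block is symmetric. In particular,

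$$(\beta_1D^TD+\beta_2I)^{-1}\tag{5.1}$$

has cut rank at most $n$ for all $\beta_1,\beta_2>0$.

**Definition 5.1.** Let $J\ge1$ and $b\ge\log(Jn)$. In a *$(J,b)$-method*, each pixel has unlimited memory, initially holding its position and gray level. A public record initially holds the problem parameters and any random bits. One step consists of the following operations.

1. Each pixel computes a vector by an arbitrary function of its memory and the public record. The resulting multichannel image $Y$ satisfies $\|Y\|\le2^b$.
2. A matrix $T$ is chosen from the public record, with $\|T\|\le2^b$ and cut rank at most $Jn$. Each pixel receives its entries of $TY$.
3. The sums over all pixels of at most $Jn$ channels of $Y$ are appended to the public record.

Each number delivered in operations 2 and 3 may have a rounding error of at most $2^{-b}$. At the end, each pixel outputs a function of its memory and the record. The method *guarantees* an accuracy if it attains it with probability at least $3/4$, for every input and every rule for choosing the rounding errors.

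Some limit on precision is necessary, since one exact real number could encode the whole image.

**Theorem 5.1.** *A $(J,b)$-method that guarantees maximum-norm accuracy $n^{-50}$ for (1.1), or $n^{-100}$ for (1.2), on six-bit $n\times n$ images needs*

$$\Omega\Big(\frac n{Jb\log^8n}\Big)$$

*steps in the worst case.*

*Proof.* Each processor simulates its own pixels, and both keep the public record. Let the columns of $Q$ be an orthonormal basis of the range of $T_{21}$. Both know $Q$. The first processor sends the at most $Jn$ entries of $Q^TT_{21}Y_1$, each to accuracy $2^{-b}/\sqrt{Jn}$. These entries are bounded by $2^{2b}$, so each takes $O(b)$ bits. The second processor then recovers its part of $TY$ with error at most $2^{-b}$.

The opposite direction is identical. For the public sums, both processors send rounded partial sums. One step thus costs $O(Jbn)$ bits, and the simulation is an admissible execution of the method. Apply Theorem 4.1 or Corollary 4.1. □

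*Remark 5.1.* Applied to (1.2), an iteration of the parallel splitting method of [13] uses the solve (5.1), finite differences, pixelwise shrinkage, and a bounded number of sums for the projection and the step size. It therefore takes $O(1)$ steps with $J=O(1)$. The same holds for the usual split Bregman and primal-dual iterations. A V-cycle with local transfers and boundedly many pointwise smoothing sweeps per level takes $O(\log n)$ steps. Momentum, restarts and penalties chosen from global residuals are all permitted.

*Remark 5.2.* If $J$ and $b$ are polylogarithmic, an error guarantee of the form $n^{O(1)}(1-\vartheta_n)^k+n^{-51}$ after $k$ steps for (1.1) forces $\vartheta_n\le\operatorname{polylog}(n)/n$. Thus no such guarantee has a linear rate independent of the resolution.

*Remark 5.3.* Exchanging the entire image costs $6n^2$ bits. Also, a $(1,O(\log n))$-method can publish one row per step, after which each pixel computes its answer. Hence the powers of $n$ in Theorems 4.1 and 5.1 are optimal in these models.

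### 5.2. General parallel algorithms.

Definition 5.1 excludes arbitrary Fourier multipliers and exact Newton solves with image-dependent coefficients. The next result covers such operations, subject to a standard complexity assumption.

**Theorem 5.2.** *For six-bit $n\times n$ images, distinguishing $u_f\equiv32$ from $\|u_f-32\|_\infty\ge n^{-48}$ is P-hard under logarithmic-space reductions. In particular, computing $u_f$ to accuracy $n^{-50}$ is not in NC unless $\mathrm P=\mathrm{NC}$.*

*Proof.* Fix a language in P and its verifier from Section 2.3. On a given input, the configurations of the verifier, including a clock, form an acyclic graph with polynomially many vertices, say $S\ge2$. We may assume that each has at most two successors.

Since the coins are public, the optimal acceptance probability $V_c$ from configuration $c$ obeys the usual recursion. It is the average over successors at a coin toss, the maximum at other nonterminal configurations, and zero or one at termination. Consider nonnegative numbers $y_c$ subject to the following inequalities.

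- At an accepting configuration, $y_c\ge1$.
- At a coin toss, $y_c$ is at least the average over its successors.
- At any other nonterminal configuration, $y_c\ge y_{c'}$ for each successor $c'$.
- At the initial configuration, $y_c\le1/2$.

For a nonmember, $y=V$ is feasible and $\sum_cy_c\le S$. For a member, every $y\ge0$ violates some inequality by more than $1/(4S)$. Otherwise, backward induction would give $y_c\ge V_c-1/4$. The initial value would then be at least $3/4>1/2+1/(4S)$.

Write $y_c=Sz_c$, and add a slack coordinate so that $z$ lies in a simplex. Homogenize the constants with $\mathbf1^Tz$, and multiply each inequality by $4S$. This gives a game of size $O(S)$ with integer entries $O(S^2)$. It is winning for nonmembers and losing for members.

Pad the game to a square and apply Proposition 3.1 with $n=S^2+n_0$, where $n_0$ is a sufficiently large constant. The ratios in Section 3.1 and all numbers in their expansions are rationals with $O(\log n)$ bits. Each pixel can therefore be computed in logarithmic space. □

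## 6. Conclusions

For isotropic total variation denoising at high accuracy, the two halves of a worst-case image must exchange almost as much information as the image contains. This holds with one fixed weight and six-bit data. A constant-coefficient solve transmits only $O(n)$ numbers between the halves, so finite-precision splitting methods based on such solves need nearly $n$ iterations, however their parameters are chosen. The proof does not determine the optimal dependence on the tolerance at moderate accuracy, nor the behavior on typical images.
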